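# A PROOF OF BERNSTEIN'S ABSTRACT MULTIPLIER RULE BY A SINGLE SEPARATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bernstein derived necessary conditions of higher order from one multiplier rule. The rule concerns a problem with finitely many equality constraints whose cost and inequality constraint are ordered by solid convex cones in topological vector spaces, and it assumes an approximation hypothesis called the Main Condition. We give a short proof of this rule under its original hypotheses. For a problem with $k$ equality constraints, $k+1$ open convex cones are fixed in advance. By Brouwer's theorem the convex set of variations misses one of them, and the ordinary separation theorem then supplies the multiplier. Neither Klee's separation theorem for sets of finite codimension nor a preliminary separation in $\mathbb R^k$ is needed. The two classical theorems that are used are shown to be consequences of the rule itself.

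**Key words.** multiplier rule, higher-order necessary conditions, separation of convex sets, positive basis, Brouwer fixed point theorem

## 1. Introduction

The subject of this paper is the optimization problem (OP) of Bernstein [1], in which $\phi_0(e)$ is to be minimized under the constraints

$$e\in E, \tag{1.1}$$

$$\tilde\phi(e)\in\tilde Z, \tag{1.2}$$

$$\psi(e)=0. \tag{1.3}$$

Here $E$ is a subset of an arbitrary set $\mathscr E$, and $\phi_0$, $\tilde\phi$, $\psi$ map $\mathscr E$ into $\mathscr Z_0$, $\tilde{\mathscr Z}$, $\mathbb R^k$, respectively. The spaces $\mathscr Z_0$ and $\tilde{\mathscr Z}$ are real topological vector spaces. Their "nonpositive" elements form closed convex cones $Z_0\ne\mathscr Z_0$ and $\tilde Z\ne\tilde{\mathscr Z}$ with nonempty interior. Either or both of (1.2) and (1.3) may be absent. An element satisfying the constraints is *feasible*. A feasible $\bar e$ *solves* OP if no feasible $e$ has $\phi_0(e)-\phi_0(\bar e)\in\operatorname{int}Z_0$.

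The first-, second- and third-order conditions of [1] all derive from one multiplier rule for OP, the Main Theorem. Our aim is to prove that theorem, with unchanged hypotheses and conclusion, by a simpler argument.

The rule descends from the work of Halkin and Neustadt [5] and Neustadt [7]; see also Warga [9, Chap. V]. In this tradition one shows that, if there were no multiplier, a convex set $K$ of variations would contain a simplex from which Brouwer's theorem produces a better feasible element. The obstacle is in finding the simplex. The natural set to separate from $K$ has the form $C\times\{0\}$, where $C$ is an open cone and $0\in\mathbb R^k$. For $k>0$ this set has no interior, so the ordinary separation theorem does not apply.

Bernstein [1, § 3] deals with this by a theorem from Klee's survey [6] on convex sets of finite codimension, for which he indicates a proof by induction on the codimension. That theorem gives a point of $K$ in $C\times\{0\}$. A further separation in $\mathbb R^k$ gives a simplex, which is then contracted toward this point. One can avoid Klee's theorem by separating twice, first in $\mathbb R^k$ and then in the whole space (see Remark 3.2). We recall arguments of that type from the earlier literature just cited, although we have not rechecked them against the originals. For finitely many scalar inequalities the image space is finite-dimensional and one supporting hyperplane suffices, as in Michel's method, followed by Yilmaz [10]. That step is not available in the spaces allowed here.

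Our approach is to leave $C\times\{0\}$ aside. We fix $k+1$ open convex cones $U_0,\dots,U_k$ in $\mathbb R^k$ such that any selection of one point from each spans a simplex around the origin. If $K$ met all the *open* cones $C\times U_i$, the points of intersection would already be the vertices of the required simplex. So $K$ misses one of these cones, and a single ordinary separation finishes the proof.

The cone $C$ and the fixed point step are taken from [1], and the proof below includes that step in full. The selections from the $U_i$ are minimal positive bases in the sense of Davis [4], and their stability under perturbation is classical. Our contribution is the use of such cones in place of the separation arguments described above. We have not found this in the literature.

The theorem is stated in § 2 and proved in § 3. Section 4 shows that it implies both of the classical theorems on which the proof depends.

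We end the introduction with notation and with these two theorems. A *cone* is a set closed under multiplication by positive scalars, and $\operatorname{cone}V\triangleq\{\alpha v:\alpha>0,\ v\in V\}$. Convex hull, interior and closure are written co, int and cl. A *$k$-simplex* is the convex hull of $k+1$ affinely independent points. The space of continuous linear functionals on $\mathscr V$ is $\mathscr V^*$, and $|\cdot|$ is any norm on $\mathbb R^k$. If $Z$ is a convex cone, then $Z+\operatorname{int}Z$ is an open subset of $Z$, and therefore

$$Z+\operatorname{int}Z\subset\operatorname{int}Z. \tag{1.4}$$

**THEOREM 1.1** (separation). *Let $G$ be a nonempty open convex cone in a real topological vector space $\mathscr V$, and let $K\subset\mathscr V$ be a nonempty convex set disjoint from $G$. Then some nonzero $l\in\mathscr V^*$ satisfies $l\le0$ on $G$ and $l\ge0$ on $K$.*

**THEOREM 1.2** (Brouwer). *A continuous map of a nonempty compact convex subset of $\mathbb R^k$ into itself has a fixed point.*

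*Proofs.* The geometric Hahn–Banach theorem ([2, Chap. II, § 5], [8, Thm. 3.4(a)]), which does not require local convexity, gives $l\in\mathscr V^*$ and $\alpha\in\mathbb R$ with $l<\alpha$ on $G$ and $l\ge\alpha$ on $K$. Then $l\neq0$, and since $G$ is a cone, $l\le0$ on $G$ and $\alpha\ge0$. This is Theorem 1.1. Theorem 1.2 is the standard form of the theorem of [3]. □

## 2. The Main Theorem

As in [1], we subtract a constant from the cost so that $\phi_0(\bar e)=0$. Put

$$\mathscr Z\triangleq\mathscr Z_0\times\tilde{\mathscr Z},\qquad Z\triangleq Z_0\times\tilde Z,\qquad \phi\triangleq(\phi_0,\tilde\phi),$$

dropping the second factors if (1.2) is absent. If (1.3) is absent, put $k=0$, $\mathbb R^0=\{0\}$ and $\psi=0$. Let $\pi_\phi$ and $\pi_\psi$ be the projections of $\mathscr Z\times\mathbb R^k$ onto its two factors. We write a functional on this space as $l=(l_\phi,l_\psi)$, meaning $l(z,u)=l_\phi(z)+l_\psi\cdot u$.

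**MAIN CONDITION (MC).** We are given a feasible element $\bar e$, a vector $Y\in Z$ and a nonempty convex set $K\subset\mathscr Z\times\mathbb R^k$ with the following property. Let $N$ be any neighborhood of $0$ in $\mathscr Z$, let $\eta>0$ and $\sigma>0$, and let $S\subset K$ be a $k$-simplex such that

$$0\in\operatorname{int}\pi_\psi S, \tag{2.1}$$

$$\sigma(\phi(\bar e)+Y)+\pi_\phi S\subset\operatorname{int}Z. \tag{2.2}$$

Then there are a real number $\gamma\ne0$ and maps $A:\mathscr Z\to\mathscr Z$ and $\Theta:S\to E$ such that

$$A^{-1}(\operatorname{int}Z)\subset\operatorname{int}Z, \tag{2.3}$$

$$A(\phi(\Theta(h)))\in\sigma(\phi(\bar e)+Y)+\pi_\phi S+Z+N,\qquad h\in S, \tag{2.4}$$

$$\psi\circ\Theta:S\to\mathbb R^k\ \text{ is continuous}, \tag{2.5}$$

$$|\gamma\,\psi(\Theta(h))-\pi_\psi h|<\eta,\qquad h\in S. \tag{2.6}$$

**MAIN THEOREM (MT)** (Bernstein [1, § 2]). *If* MC *holds and $\bar e$ solves* OP, *then there is $l=(l_\phi,l_\psi)\in\mathscr Z^*\times\mathbb R^k$ with*

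$$l\ne0, \tag{2.7}$$

$$l_\phi(z)\le0,\qquad z\in Z, \tag{2.8}$$

$$l_\phi(\phi(\bar e)+Y)=0, \tag{2.9}$$

$$l(h)\ge0,\qquad h\in K. \tag{2.10}$$

*Remark 2.1.* When $k=0$, conditions (2.1), (2.5) and (2.6) hold automatically and $l=l_\phi$. This agrees with [1], where these conditions are deleted in that case. The proof below covers all four combinations of presence and absence of (1.2) and (1.3).

## 3. Proof of the Main Theorem

The first lemma is linear algebra and does not involve OP.

**LEMMA 3.1.** *There are nonempty open convex cones $U_0,\dots,U_k\subset\mathbb R^k$ such that any points $u_0\in U_0,\dots,u_k\in U_k$ are the vertices of a $k$-simplex with the origin in its interior.*

*Proof.* For $k=0$ take $U_0=\{0\}$. For $k\ge1$ consider the condition

$$u_1,\dots,u_k\ \text{ form a basis in which all coordinates of }u_0\text{ are negative.} \tag{3.1}$$

Under (3.1), the linear relations among $u_0,\dots,u_k$ are the multiples of one relation with positive coefficients. Hence these points are affinely independent and the origin has positive barycentric coordinates, so it is interior to their convex hull.

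Choose $b_0,\dots,b_k$ satisfying (3.1). By Cramer's rule, (3.1) remains true when each $u_i$ ranges over a small open ball $B_i$ about $b_i$. It also remains true when each $u_i$ is multiplied by its own positive scalar. Take $U_i\triangleq\operatorname{cone}B_i$. □

Now assume that MC holds and that $\bar e$ solves OP. Define

$$w\triangleq\phi(\bar e)+Y,\qquad C\triangleq\{a-\sigma w:\ a\in\operatorname{int}Z,\ \sigma>0\}.$$

Since $\bar e$ is feasible and $Y\in Z$, we have $w\in Z$. The set $C$ is a nonempty open convex cone, and so is each $C\times U_i$.

**LEMMA 3.2.** *The set $K$ is disjoint from at least one of $C\times U_0,\dots,C\times U_k$.*

*Proof.* Suppose instead that for each $i$ there is $h_i=(z_i,u_i)\in K\cap(C\times U_i)$. By the definition of $C$ and (1.4), a sufficiently large $\sigma>0$ gives $\sigma w+z_i\in\operatorname{int}Z$ for all $i$. Put

$$S\triangleq\operatorname{co}\{h_0,\dots,h_k\},\qquad T\triangleq\pi_\psi S,\qquad N\triangleq\bigcap_{i=0}^k\,(\operatorname{int}Z-\sigma w-z_i).$$

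By Lemma 3.1 the $u_i$ are affinely independent, hence so are the $h_i$, and $T$ contains a ball $\{u:|u|<\eta\}$ with $\eta>0$. The set $N$ is a neighborhood of $0$, and the convexity of $\operatorname{int}Z$ gives

$$\sigma w+\pi_\phi S+N\subset\operatorname{int}Z. \tag{3.2}$$

Thus $S$ is a $k$-simplex in $K$ satisfying (2.1) and (2.2), and MC provides $\gamma$, $A$ and $\Theta$.

Define $g:T\to S$ in barycentric coordinates by $g(\sum\mu_iu_i)=\sum\mu_ih_i$. Then $g$ is continuous and $\pi_\psi g(u)=u$. By (2.5) and (2.6), the map

$$u\mapsto u-\gamma\,\psi(\Theta(g(u)))$$

is continuous on $T$ and its values have norm less than $\eta$, so they lie in $T$. By Theorem 1.2 it has a fixed point $u^*$. Since $\gamma\neq0$, the element $e^*\triangleq\Theta(g(u^*))\in E$ satisfies $\psi(e^*)=0$.

By (2.4), (3.2) and (1.4) we have $A(\phi(e^*))\in\operatorname{int}Z$, so $\phi(e^*)\in\operatorname{int}Z$ by (2.3). Hence $e^*$ is feasible and $\phi_0(e^*)\in\operatorname{int}Z_0$, contrary to the optimality of $\bar e$. □

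*Proof of* MT. Choose $i$ as in Lemma 3.2. Theorem 1.1 gives $l$ satisfying (2.7) and (2.10), with $l\le0$ on $C\times U_i$.

Fix $(c,u)\in C\times U_i$. For $z\in Z$, $\rho\ge0$ and $t>0$, the point $(z-\rho w+tc,\ tu)$ lies in $C\times U_i$ by (1.4). Applying $l$ and letting $t\to0$, we obtain

$$l_\phi(z)\le\rho\,l_\phi(w),\qquad z\in Z,\ \rho\ge0.$$

Taking $\rho=0$ gives (2.8), and in particular $l_\phi(w)\le0$. Taking $z=0$ and $\rho=1$ gives $l_\phi(w)\ge0$. This proves (2.9). □

*Remark 3.1.* Three steps of the proof in [1] have disappeared: Klee's theorem ([1, Lemma 3.1]), the separation showing that $0\in\operatorname{int}\pi_\psi K$, and the contraction of a simplex toward a point of $K\cap(C\times\{0\})$ (both in [1, Lemma 3.3]). Lemma 3.1 replaces all three.

*Remark 3.2.* The argument with two separations mentioned in § 1 runs as follows. One forms the convex set $D=\pi_\psi(K\cap(C\times\mathbb R^k))$ and shows by the fixed point step that $0\notin\operatorname{int}D$. A first separation, of the origin from a set which may be empty or have empty interior, gives $\xi\ne0$ with $\xi\cdot u\ge0$ on $D$. A second separates $K$ from $C\times\{u:\xi\cdot u<0\}$. In the present proof the open cone is drawn from a finite list that does not depend on $K$, so neither $D$ nor the first separation is needed.

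## 4. Two specializations of the Main Theorem

This section is not needed for the proof. It shows that any proof of MT yields, with a few more lines, proofs of both theorems quoted in § 1.

**PROPOSITION 4.1.** MT *implies Theorem* 1.1.

*Proof.* Let $G$, $K$ and $\mathscr V$ be as in Theorem 1.1, and put $Z\triangleq\operatorname{cl}G$. If $z\in\operatorname{int}Z$, then the open set $z-G$ meets $Z$, hence meets $G$, and so $z\in G+G\subset G$. Thus $\operatorname{int}Z=G$. Since $G\ne\mathscr V$, it follows that $Z\ne\mathscr V$ and $0\notin G$.

Omit (1.2) and (1.3). Let $\mathscr E=E=K\cup\{0\}$, let $\phi$ be the inclusion of $E$ in $\mathscr Z=\mathscr V$, and take $\bar e=0$ and $Y=0$. No point of $E$ lies in $\operatorname{int}Z$. Therefore $\bar e$ solves OP, and MC holds because no simplex in $K$ satisfies (2.2). Now (2.7), (2.8) and (2.10) give Theorem 1.1. □

**PROPOSITION 4.2.** MT *implies Theorem* 1.2.

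*Proof.* Let $T\subset\mathbb R^k$, $k\ge1$, be nonempty, compact and convex, and suppose that a continuous $f:T\to T$ has no fixed point. Let $r:\mathbb R^k\to T$ be the Euclidean nearest-point map and put $F(u)\triangleq u-f(r(u))$. Then $F$ is continuous and has no zero, and $|F(u)-u|\le c$ for some constant $c$.

Omit (1.2), and take $\mathscr Z=\mathbb R$, $Z=(-\infty,0]$ and

$$\mathscr E=E=\{(0,0)\}\cup\{(t,u)\in\mathbb R\times\mathbb R^k:u\ne0\},\qquad \phi(t,u)=t,\qquad\psi(t,u)=u.$$

The only feasible element is $\bar e=(0,0)$, so it solves OP. Take $Y=0$ and $K=\mathbb R\times\mathbb R^k$. Given $\eta$, choose $\varepsilon>0$ with $\varepsilon c<\eta$. Then (2.3)–(2.6) hold with $\gamma=1$, $A$ the identity and

$$\Theta(t,u)\triangleq(t,\ \varepsilon F(u/\varepsilon)).$$

So MC holds, and MT gives a nonzero linear functional that is nonnegative on all of $\mathbb R\times\mathbb R^k$. This is impossible. □

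## 5. Concluding remarks

Under the Main Condition, Bernstein's multiplier rule follows from one application of Brouwer's theorem and one separation from an open convex cone, joined by a lemma of linear algebra. By § 4, the rule is at least as strong as each of these two theorems. Since MC and MT have not been altered, the necessary conditions deduced from them in [1, §§ 4–6] can be based on the present proof. As in [1], the equality constraints must be finite in number and the ordering cones must have nonempty interior.
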